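\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Comparison of the Tian--Diggavi--Shamai and Point-to-Point
Outer Bounds for Gaussian Source Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian, Diggavi, and Shamai gave an outer bound on the distortions
achievable when a Gaussian source is sent over a $K$-user Gaussian
broadcast channel. For receivers with distinct noise variances, Yu, Li,
and Li proved that this bound coincides with the trivial point-to-point
bound under bandwidth compression or bandwidth match, and that it is
strictly tighter under bandwidth expansion if $K\ge2$. Their argument
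combines the Minkowski inequality, an induction on $K$, and monotonicity
in the distortions. In this correspondence we give a simpler proof. The
$K$ fractions that appear in the outer bound are averages with respect to
one common probability vector. Jensen's inequality then settles the three
bandwidth regimes together, including the cases of equality.
\end{abstract}

\section{Introduction and Preliminaries}

Tian \emph{et al.} \cite{tian} studied the transmission of a Gaussian
source to $K$ receivers over a Gaussian broadcast channel. They obtained
an outer bound on the distortion region which extends the two-user bound
of Reznic \emph{et al.} \cite{reznic}, and they left open whether, under
bandwidth compression, it ever improves on the trivial bound that treats
each receiver separately. Yu \emph{et al.} \cite{yu} answered this
question. Taking the noise variances to be distinct, they showed that the
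two bounds agree under bandwidth compression and bandwidth match, while
for $K\ge2$ the bound of \cite{tian} is strictly tighter under bandwidth
expansion.

The proof in \cite{yu}, which is the only one we know, is written out for
bandwidth compression. It treats the corner point of the trivial region
for two users by the Minkowski inequality, passes to $K$ users by
induction, and reaches the rest of the region by monotonicity. The other
two regimes are described there as analogous.

In this correspondence we replace these three steps by one observation.
Each fraction in the outer bound is a weighted average of the number $1$
and the reciprocal distortions, and the weights are the same for all the
fractions. The results of \cite{yu} then follow from the convexity or
concavity of a power function. The weights themselves are not new: they
are the powers given by the duality between Gaussian broadcast and
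multiple-access channels, due to Jindal \emph{et al.} \cite{jindal}. Our
contribution is to use them for this comparison. We verify their
properties directly, so no result of \cite{yu} or \cite{jindal} is
assumed.

Section II recalls the two bounds and proves the comparison. Section III
explains the connection with duality.

\subsection*{Preliminaries}

We need only Jensen's inequality for the function $x\mapsto x^{1/b}$.

\begin{lem}[Jensen's inequality \cite{hardy}]\label{lem:jensen}
Let $x_1,\dots,x_K>0$, and let $w_1,\dots,w_K\ge0$ have sum $1$. If
$0<b<1$, then
\begin{equation}
\Bigl(\sum_{j=1}^K w_jx_j\Bigr)^{1/b}\le\sum_{j=1}^K w_jx_j^{1/b}.
\end{equation}
The two sides are equal if $b=1$, and the opposite inequality holds if
$b>1$. For $b\ne1$, equality holds exactly when the $x_j$ of positive
weight are all equal.
\end{lem}

\section{Main Results}

A memoryless Gaussian source of unit variance is sent over the channel
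$Y_k=X+Z_k$, $1\le k\le K$, with average power $P>0$ and with $b>0$
channel uses per source sample. The Gaussian noises have variances
$N_1>\dots>N_K>0$. We put $N_{K+1}=0$ and $\Delta N_k=N_k-N_{k+1}>0$.
Receiver $k$ must reconstruct the source with mean squared error at most
$D_k>0$, in the limit of long blocks. Bandwidth compression, match, and
expansion mean $b<1$, $b=1$, and $b>1$, respectively.

Throughout, the parameters $\tau_k$ satisfy
\begin{equation}
+\infty\ge\tau_1\ge\dots\ge\tau_K=0,\label{eq:tau}
\end{equation}
and we write
\begin{equation}
A_k=\frac{(1+\tau_k)\prod_{j=2}^k(D_j+\tau_{j-1})}
{\prod_{j=1}^k(D_j+\tau_j)},\qquad
G=\sum_{k=1}^K\Delta N_k\,A_k^{1/b}.\label{eq:def}
\end{equation}
Infinite parameters are allowed, as in \cite{yu}, and are understood as
limits. To make this explicit, set $s_k=1/D_k-1$,
$t_k=\tau_k/(1+\tau_k)$, and $t_0=1$, so that
$1=t_0\ge t_1\ge\dots\ge t_K=0$. Since
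$D_j+\tau_i=D_j(1+\tau_i)(1+s_jt_i)$, we have
\begin{equation}
A_k=\prod_{j=1}^k\frac{1+s_jt_{j-1}}{1+s_jt_j},\qquad A_0:=1.
\label{eq:prod}
\end{equation}
As $s_j>-1$, all numerators and denominators are positive when the $t_i$
lie in $[0,1]$. Thus \eqref{eq:prod} is continuous there, and it covers
$\tau_k=+\infty$ by taking $t_k=1$.

The following is the outer bound to be examined. It is quoted for context
and is not used in the proofs.

\begin{thm}[{\cite[Thm.~2]{tian}}]\label{thm:tian}
Every achievable tuple $(D_1,\dots,D_K)$ satisfies
\begin{equation}
G\le P+N_1\quad\text{for all parameters as in \eqref{eq:tau}}.
\label{eq:outer}
\end{equation}
\end{thm}

Only finite parameters appear in \cite{tian}; by continuity, they give the
same condition. The \emph{trivial outer bound} is
\begin{equation}
D_k\ge D_k^*:=\Bigl(\frac{N_k}{P+N_k}\Bigr)^b,\qquad 1\le k\le K.
\label{eq:trivial}
\end{equation}
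Let $P_k=N_k(D_k^{-1/b}-1)$, which for $D_k\le1$ is the power needed to
serve receiver $k$ alone. Then $D_k\ge D_k^*$ means $P_k\le P$, and
$D_k=D_k^*$ means $P_k=P$.

We first show that the $A_k$ are averages with common weights.

\begin{prop}\label{prop:avg}
For any positive distortions and any parameters as in \eqref{eq:tau},
there are $w_1,\dots,w_K\ge0$ with sum $1$ such that
\begin{equation}
A_k=\sum_{j\le k}w_j\cdot\frac1{D_j}+\sum_{j>k}w_j\cdot1,
\qquad1\le k\le K.\label{eq:avg}
\end{equation}
Moreover, $w_k>0$ if and only if $t_{k-1}>t_k$.
\end{prop}

\begin{IEEEproof}
Let $w_k=t_{k-1}A_{k-1}-t_kA_k$. These numbers sum to $t_0A_0-t_KA_K=1$.
By \eqref{eq:prod}, $(1+s_kt_k)A_k=(1+s_kt_{k-1})A_{k-1}$, that is,
\begin{equation}
A_k=A_{k-1}+s_kw_k.\label{eq:step}
\end{equation}
Hence $A_k=1+\sum_{j\le k}s_jw_j$, which is \eqref{eq:avg}. Substituting
\eqref{eq:step} into the definition of $w_k$ gives
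\begin{equation}
(1+s_kt_k)\,w_k=(t_{k-1}-t_k)A_{k-1},\label{eq:sign}
\end{equation}
so $w_k$ has the sign of $t_{k-1}-t_k\ge0$.
\end{IEEEproof}

The three theorems of Yu \emph{et al.} now have a single proof.

\begin{thm}[{\cite[Thms.~2--4]{yu}}]\label{thm:main}
Let $D_k=D_k^*$ for all $k$, and let the parameters satisfy
\eqref{eq:tau}. Then
\[
G\le P+N_1\ \text{ if }b<1,\qquad
G=P+N_1\ \text{ if }b=1,\qquad
G\ge P+N_1\ \text{ if }b>1.
\]
For $b\ne1$, the inequality is strict if and only if $0<\tau_k<+\infty$
for some $k$.
\end{thm}

\begin{IEEEproof}
For $b<1$ and arbitrary positive distortions, apply
Lemma~\ref{lem:jensen} to \eqref{eq:avg} and use
$\sum_{k\ge j}\Delta N_k=N_j$:
\begin{equation}
G\le\sum_{k=1}^K\Delta N_k
\Bigl[1+\sum_{j\le k}w_j\bigl(D_j^{-1/b}-1\bigr)\Bigr]
=N_1+\sum_{j=1}^Kw_jP_j.\label{eq:key}
\end{equation}
By the same lemma, \eqref{eq:key} is an equality for $b=1$ and is reversed
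for $b>1$. When $D_j=D_j^*$ for all $j$, every $P_j$ equals $P$, and the
three relations follow.

Let $b\neq1$. If $0<\tau_k<+\infty$, then $t_0>t_k>t_K$, so $w_i,w_j>0$
for some $i\le k<j$. The average $A_k$ then gives positive weight both to
$1/D_i^*>1$ and to $1$, so the inequality is strict. If there is no such
$k$, the sequence $t_0,\dots,t_K$ drops only once. Then only one weight is
positive, and equality holds.
\end{IEEEproof}

Since \eqref{eq:key} was derived for arbitrary distortions, it also
compares the two regions.

\begin{cor}[{\cite[Prop.~1, Cor.~1, Remarks~2 and~3]{yu}}]\label{cor:region}
For every $b>0$, condition \eqref{eq:outer} implies \eqref{eq:trivial}.
The converse holds if $b\le1$, and it fails if $b>1$ and $K\ge2$.
\end{cor}

\begin{IEEEproof}
Take $\tau_j=+\infty$ for $j<k$ and $\tau_j=0$ for $j\ge k$. Then $w_k=1$,
so \eqref{eq:key} is the equality $G=N_1+P_k$, and \eqref{eq:outer} gives
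$P_k\le P$. Conversely, if $b\le1$ and every $P_j\le P$, then
\eqref{eq:key} gives \eqref{eq:outer}. If $b>1$ and $K\ge2$, then by
Theorem~\ref{thm:main} the tuple $(D_1^*,\dots,D_K^*)$ violates
\eqref{eq:outer} at $\tau_1=\dots=\tau_{K-1}=1$.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:tian} says that the transmitter needs power at least
$G-N_1$. For $b\le1$, inequality \eqref{eq:key} bounds this demand by an
average of the single-receiver demands $P_j$. The trivial bound already
requires their maximum, which is why nothing is gained.
\end{rem}

\section{Concluding Remarks}

We have recovered the comparison of Yu \emph{et al.} from
Proposition~\ref{prop:avg} and Jensen's inequality. The proposition is an
algebraic identity that involves neither the bandwidth factor nor the
channel. The three regimes differ only in whether $x^{1/b}$ is convex,
linear, or concave.

The weights have a known meaning. Suppose that $1>D_1\ge\dots\ge D_K$.
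Following \cite{khezeli,yu,yu2}, regard the source and its reconstructions
as a virtual broadcast channel, here a Gaussian one with unit power and
signal-to-noise ratios $s_k$. Superposition coding with layer powers
$t_{k-1}-t_k$ achieves the rates $\frac12\log(A_k/A_{k-1})$ on this
channel. These rates, and hence the factors in \eqref{eq:prod}, already
occur in the derivation of the outer bound in \cite{tian}. The formula
$A_k=1+\sum_{j\le k}s_jw_j$ says that successive decoding achieves the
same rates on a multiple-access channel with unit noise, power gains $s_k$,
and transmit powers $w_k$. That the total power is again $1$ is the
duality of \cite{jindal}.

Finally, every probability vector $w$ arises in
Proposition~\ref{prop:avg}. Given $w$, define $A_k$ by \eqref{eq:avg} and
put $t_k=A_k^{-1}\sum_{j>k}w_j\in[0,1]$ for $0\le k\le K$. Then $t_0=1$,
$t_K=0$, $w_k=t_{k-1}A_{k-1}-t_kA_k$, and \eqref{eq:step} holds. These
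relations give \eqref{eq:prod} and \eqref{eq:sign}, and the latter shows
that the $t_k$ are nonincreasing. Therefore \eqref{eq:outer} is equivalent
to
\begin{equation}
\max_{w\ge0,\ \sum_jw_j=1}\ \sum_{k=1}^K\Delta N_k
\Bigl(1+\sum_{j\le k}s_jw_j\Bigr)^{1/b}\le P+N_1.
\end{equation}
The optimization over the $\tau_k$ was described as difficult in
\cite{tian}. For $b>1$ and fixed distortions, it is thus the maximization
of a concave function over a simplex.

\end{document}
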